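# Trust-Region Sequential Quadratic Programming with Random Models: A Probability Threshold for the Objective Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

TR-SQP-STORM is a trust-region method of Fang, Na and Kolar for equality-constrained stochastic optimization. Its gradient and objective estimates are accurate with probabilities $p_g$ and $p_f$, and an adaptive reliability parameter bounds the mean square error of the objective estimates. We ask how far the two probabilities can be lowered. Let $\eta$ be the acceptance ratio, $\gamma$ the radius factor, and $p_*=2/(1+\sqrt{1+\eta^2/\gamma^2})$. We keep the smoothness, rank and boundedness assumptions of the original analysis. We show that some tolerance on the objective estimates guarantees almost sure convergence of the KKT residual to zero, for all admissible estimates, if and only if $p_gp_f\ge 1/2$ and $p_f>p_*$. For the original tolerance, and given $p_gp_f\ge1/2$, our sufficient and necessary bounds on $1-p_f$ differ by a factor of at most $16/9$. Necessity of $p_f>p_*$ follows from an example with exact gradients in which the objective tends to $+\infty$ with probability arbitrarily close to one. For $p_f\le p_*$ and a large gradient tolerance, we also construct estimates under which convergence fails almost surely on a convex quartic, with bounded iterates.

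## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x)\qquad\text{s.t.}\quad c(x)=0,\tag{1}$$

where the constraints $c:\mathbb R^d\to\mathbb R^m$ can be evaluated exactly, while $f$ and $\nabla f$ are known only through random estimates. In the random model setup, these estimates must be accurate with a fixed probability at each iteration. That probability governs both the sampling cost and the amount of corruption a method can tolerate.

Trust-region methods with random models were analyzed for unconstrained problems in [1], with exact objective values, and in [2], with estimated ones. Paquette and Scheinberg [10] introduced, for line search, a variance bound that is loosened after reliable steps and tightened otherwise. This device was brought to sequential quadratic programming (SQP) in [8]. Fang, Na and Kolar [5] used it in TR-SQP-STORM, and proved almost sure convergence when $p_gp_f\ge1/2$ and $p_f$ is close enough to one. Later work treats second-order stationarity [6] and, with a relaxed acceptance test, heavy-tailed noise [4]. For derivative-free methods, [11] gives a condition linking the required decrease to a tail bound on the noise. All of these conditions are sufficient ones. In the other direction, Huang and Zhang [7] showed that probabilistic direct search can fail when good directions are too rare, because its step sizes become summable. That mechanism accounts for the condition $p_gp_f\ge1/2$. It does not explain why $p_f$ should be close to one.

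We show that a second condition is needed for TR-SQP-STORM, and that the relevant probability is

$$p_*=\varphi(\eta/\gamma),\qquad\text{where}\quad \varphi(t)=\frac{2}{1+\sqrt{1+t^2}}.\tag{2}$$

Note that $1-p_*\approx\eta^2/(4\gamma^2)$ when $\eta/\gamma$ is small. We have three main results.

First, under the problem and merit parameter assumptions of [5], the KKT residual tends to zero whenever $p_gp_f\ge1/2$, $p_f>p_*$, and the objective tolerance $\kappa_f$ is small enough. For the tolerance used in [5], we raise the permitted value of $1-p_f$ from order $\eta^3$ to the optimal order $\eta^2$.

Second, if $p_f\le p_*$, then no choice of tolerances restores the guarantee. We construct a smooth problem, depending on the parameters, on which the method has exact gradients and yet climbs forever with high probability. For $\eta=0.1$ and $\gamma=2$, this applies to $p_f=0.999$.

Third, the failure does not depend on nonconvexity or unbounded iterates. If $p_f\le p_*$ and the gradient tolerance is large, it can occur with probability one for the objective $\|y\|^4/4$.

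The negative results are worst-case statements. The estimates are chosen adaptively within the conditions that the method imposes, and we make no claim of failure for, say, Gaussian mini-batches.

**Notation.** Norms are Euclidean or spectral. We write $G$ for the Jacobian of $c$ and $P=I-G^T(GG^T)^{-1}G$. A subscript $k$ indicates evaluation at $x_k$, and $\bar g_k$ is the estimate of $\nabla f_k$. The true and estimated KKT residuals are $\nabla\mathcal L_k=(P_k\nabla f_k,c_k)$ and $\bar\nabla\mathcal L_k=(P_k\bar g_k,c_k)$. The history before iteration $k$ is $\mathcal F_k$, and $\mathcal G_k$ also contains everything computed in Steps 1 and 2 below.

## 2. The Method and Its Reliability Parameter

We recall the method of [5]. Its parameters are $\eta\in(0,1)$, $\gamma>1$, $\kappa_{fcd},p_g,p_f\in(0,1]$ and $\kappa_g,\kappa_f,\Delta_{\max}>0$. We leave $\kappa_f$ free and put

$$\sigma=\frac{4\kappa_f}{\kappa_{fcd}\,\eta^3}.$$

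The choice made in [5] is $\sigma=1/4$. The initial point $x_0$, radius $\Delta_0\in(0,\Delta_{\max}]$, reliability parameter $\bar\epsilon_0>0$ and merit parameter $\bar\mu_{-1}>0$ are deterministic.

**Step 1.** Obtain $\bar g_k$ with $\mathbb P(\mathcal A_k\mid\mathcal F_k)\ge p_g$, where $\mathcal A_k=\{\|\bar g_k-\nabla f_k\|\le\kappa_g\Delta_k\}$.

**Step 2.** Choose a symmetric matrix $B_k$, and set

$$\breve\Delta_k=\frac{\|c_k\|}{\|\bar\nabla\mathcal L_k\|}\Delta_k,\qquad \tilde\Delta_k=\frac{\|P_k\bar g_k\|}{\|\bar\nabla\mathcal L_k\|}\Delta_k .$$

The trial step is $d_k=w_k+P_ku_k$. Here $w_k$ is $-G_k^T(G_kG_k^T)^{-1}c_k$, shortened if necessary to length $\breve\Delta_k$. The vector $u_k$ attains at least a fraction $\kappa_{fcd}$ of the Cauchy decrease of $\bar g_k^TP_ku+\frac12u^TP_kB_kP_ku$ over $\|u\|\le\tilde\Delta_k$. Thus $\|d_k\|\le\Delta_k$. The predicted decrease is

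$$R_k=-\bar g_k^Td_k-\tfrac12d_k^TB_kd_k+\bar\mu_k(\|c_k\|-\|c_k+G_kd_k\|),$$

where $\bar\mu_k\ge\bar\mu_{k-1}$ is raised only when needed to ensure

$$R_k\ge\frac{\kappa_{fcd}}2\left[\|P_k\bar g_k\|\min\Big\{\tilde\Delta_k,\frac{\|P_k\bar g_k\|}{\|B_k\|}\Big\}+\|c_k\|\min\Big\{\breve\Delta_k,\frac{\|c_k\|}{\|G_k\|}\Big\}\right].\tag{3}$$

A quotient with denominator $\|B_k\|=0$ is read as $+\infty$. If $\bar\nabla\mathcal L_k=0$, we set $d_k=0$.

**Step 3.** Let $f_k^+=f(x_k+d_k)$. Obtain estimates $\bar f_k,\bar f_k^+$ with

$$\mathbb P(\mathcal B_k\mid\mathcal G_k)\ge p_f,\qquad \mathbb E[|\bar f_k-f_k|^2\mid\mathcal G_k]\le\bar\epsilon_k^2,\qquad \mathbb E[|\bar f_k^+-f_k^+|^2\mid\mathcal G_k]\le\bar\epsilon_k^2,\tag{4}$$

where $\mathcal B_k$ is the event that both errors are at most $\kappa_f\Delta_k^2$ in absolute value. (Step 3 of [5] is printed without the squares inside the expectations. We use the form on which its proof relies in display (39), which is also condition (16) of [6].) Define the true change in the merit function and the error in its estimate by

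$$D_k=f_k^+-f_k+\bar\mu_k(\|c(x_k+d_k)\|-\|c_k\|),\qquad E_k=(\bar f_k^+-f_k^+)-(\bar f_k-f_k).$$

**Step 4.** Let $M_k=\max\{\|B_k\|,\|G_k\|,1\}$. The step is *successful*, an event denoted by $\mathcal S_k$, if

$$D_k+E_k\le-\eta R_k\qquad\text{and}\qquad\|\bar\nabla\mathcal L_k\|\ge\eta M_k\Delta_k.\tag{5}$$

We call the second inequality the *radius test*. After a success, $x_{k+1}=x_k+d_k$ and $\Delta_{k+1}=\min\{\gamma\Delta_k,\Delta_{\max}\}$. Otherwise, $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\gamma$. A successful step with $R_k\ge\bar\epsilon_k$ is *reliable*, and then $\bar\epsilon_{k+1}=\gamma\bar\epsilon_k$. In every other case, $\bar\epsilon_{k+1}=\bar\epsilon_k/\gamma$.

Estimates that satisfy the conditions of Steps 1 and 3 are called *admissible*.

## 3. Convergence above the Threshold

**Assumption 1.** *All iterates and trial points belong to an open convex set on which $f\ge f_{\inf}$, and on which $\nabla f$ and $G$ are Lipschitz with constants $L_{\nabla f}$ and $L_G$. There are positive constants such that, for all $k$,*

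$$\|B_k\|\le\kappa_B,\quad\|c_k\|\le\kappa_c,\quad\|\nabla f_k\|\le\kappa_{\nabla f},\quad\kappa_{1,G}I\preceq G_kG_k^T\preceq\kappa_{2,G}I.$$

**Assumption 2.** *There is a deterministic $\hat\mu$ with $\bar\mu_k\le\hat\mu$ for all $k$.*

Both follow from the assumptions of [5].

**Theorem 3.** *Let Assumptions 1 and 2 hold, let the estimates be admissible, and let $\sigma<1$. If*

$$p_gp_f\ge\tfrac12\qquad\text{and}\qquad p_f>\varphi\big((1-\sigma)\eta/\gamma\big),\tag{6}$$

*then $\|\nabla\mathcal L_k\|\to0$ almost surely.*

The proof is in Appendix A. Since $\varphi(t)$ is the root in $(0,1)$ of $2\sqrt{1-p}=tp$, the second condition in (6) is equivalent to

$$2\gamma\sqrt{1-p_f}<(1-\sigma)\,\eta\,p_f.\tag{7}$$

For $\sigma=1/4$, it holds whenever $1-p_f\le\eta^2/(9\gamma^2)$. For comparison, insert the constant $\Upsilon_2=\kappa_{fcd}\eta^3/4$ from the appendix of [5] as $\Upsilon$ in its Theorem 3. That theorem then requires $1-p_f\le\kappa_{fcd}\eta^3(\gamma-1)/(16\gamma^3)$.

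If $\bar\epsilon_k^2$ in (4) is replaced by $\vartheta^2\bar\epsilon_k^2$, the same proof applies with the left side of (7) multiplied by $\vartheta$. Tightening the mean square bound by a suitable constant therefore makes every pair with $p_gp_f\ge1/2$ sufficient.

## 4. Examples at and below the Threshold

Our examples have variables $x=(y,z)\in\mathbb R^2\times\mathbb R$ and the constraint $c(x)=z$. They start at feasible points, solve the subproblems exactly, and satisfy Assumptions 1 and 2. The proofs are in Appendix B.

**Theorem 4.** *Fix any parameters with $p_f\le p_*$, and any $\delta\in(0,1)$. There exist a smooth objective that is bounded below and has bounded derivatives, initial data, matrices with $\|B_k\|\le\delta$, and admissible estimates with $\bar g_k=\nabla f_k$, such that with probability at least $1-\delta$,*

$$\|\nabla\mathcal L_k\|=\Delta_{\max}/\gamma\ \text{ for all }k,\qquad\text{and}\qquad f_k\to+\infty.$$

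*If $1-p_f\ge\eta^2/\gamma^2$, the objective estimates can also be taken conditionally unbiased.*

The true Hessian vanishes at every iterate of these runs, so the model Hessians are nearly exact as well. Since $\eta^2/\gamma^2<6(1-p_*)$, requiring unbiased estimates can improve the permitted failure probability only by a constant factor.

The idea behind (2) is as follows. A barely acceptable step lowers $f$ by about $\eta\bar\epsilon_k$, and it multiplies the permitted error by $\gamma$. Uphill steps are then proposed until $\bar\epsilon_k$ returns to its former value. Condition (4) allows a rise of $(2/\sqrt q-\eta)\bar\epsilon_k$ to be accepted with probability $q=1-p_f$. The expected total rise balances the initial fall when $2\gamma\sqrt q=\eta(1-q)$, that is, when $p_f=p_*$.

**Theorem 5.** *There is a constant $\kappa_*$, depending only on $\eta,\gamma,\kappa_f$, with the following property. Fix any parameters with $p_f\le p_*$ and $\kappa_g\ge\kappa_*$, and take $f(x)=\|y\|^4/4$ and $B_k=0$. There are initial data and admissible estimates, with $\mathcal A_k$ holding at every iteration, such that the iterates stay in the unit ball and*

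$$\limsup_{k\to\infty}\|\nabla\mathcal L_k\|>0\quad\text{almost surely}.$$

To complete the picture, we record that the first condition in (6) is also needed. This is a routine use of the mechanism in [7].

**Proposition 6.** *Fix any parameters with $p_gp_f<1/2$, and any $\delta\in(0,1)$. There are a problem, initial data and admissible estimates for which, with $B_k=0$, the event that $\|\nabla\mathcal L_k\|=1$ for all $k$ has probability at least $1-\delta$.*

Letting $\sigma\to0$ in Theorem 3, and combining it with Theorem 4 and Proposition 6, gives the exact region.

**Corollary 7.** *Fix all parameters except $\kappa_f$. The following are equivalent.*

1. *For some $\kappa_f>0$, we have $\|\nabla\mathcal L_k\|\to0$ almost surely whenever Assumptions 1 and 2 hold and the estimates are admissible.*
2. *$p_gp_f\ge1/2$ and $p_f>p_*$.*

For the fixed value $\sigma=1/4$, Theorems 3 and 4 locate the critical value of $1-p_f$ within a factor of $16/9$, because $1-\varphi(t)=t^2/(1+\sqrt{1+t^2})^2$. For example, take $\eta=0.1$, $\gamma=2$ and $\kappa_{fcd}=p_g=1$. The condition of [5] permits $1-p_f$ up to about $7.8\cdot10^{-6}$. Theorem 3 permits $3.5\cdot10^{-4}$, and Theorem 4 rules out $6.3\cdot10^{-4}$.

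## 5. Conclusion

Under Assumptions 1 and 2, and with the objective tolerance free, we determined exactly which accuracy probabilities guarantee first-order convergence of TR-SQP-STORM. The threshold $p_*$ arises because reliable steps enlarge the permitted error, which rare false acceptances can then turn into ascent. The exact threshold for a fixed $\kappa_f$ remains open. So does the question of whether it can be lowered when all KKT points are nondegenerate, since Theorem 5 uses the flatness of the quartic.

## Appendix A. Proof of Convergence

### A.1. Two lemmas

Substituting $\breve\Delta_k$ and $\tilde\Delta_k$ into (3) gives

$$R_k\ge\frac{\kappa_{fcd}}2\|\bar\nabla\mathcal L_k\|\min\{\Delta_k,\|\bar\nabla\mathcal L_k\|/M_k\}.\tag{8}$$

In particular, whenever the radius test holds,

$$R_k\ge\tfrac12\kappa_{fcd}\eta^2\Delta_k^2,\qquad\text{and so}\qquad2\kappa_f\Delta_k^2\le\sigma\eta R_k.\tag{9}$$

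The first lemma splits into cases according to $D_k$, which is fixed before the objective estimates are drawn. The proof of [11, Theorem 3.1] uses this measurability in a similar way, and the Cauchy–Schwarz step is that of [10, Lemma 2.5].

**Lemma 8.** *Under the conditions of Theorem 3, $\sum_k\mathbb E[R_k\mathbf 1_{\mathcal S_k}]<\infty$.*

**Proof.** By (7), there is $b\in(0,(1-\sigma)\eta)$ with $2\gamma\sqrt{1-p_f}\le bp_f$. Put $b'=(1-\sigma)\eta-b>0$ and

$$\Phi_k=f_k-f_{\inf}+\bar\mu_{k-1}\|c_k\|+(\hat\mu-\bar\mu_{k-1})\kappa_c+\frac{b}{\gamma-1}\bar\epsilon_k\ \ge0.$$

Raising the merit parameter does not increase this expression, since $\|c_k\|\le\kappa_c$. On $\mathcal S_k$ we have $\bar\epsilon_{k+1}-\bar\epsilon_k\le(\gamma-1)R_k$, whether or not the step is reliable. Hence

$$\Phi_{k+1}-\Phi_k\le\mathbf 1_{\mathcal S_k}(D_k+bR_k)-\mathbf 1_{\mathcal S_k^c}\,b\bar\epsilon_k/\gamma.\tag{10}$$

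Let $\alpha_k=\mathbb P(\mathcal S_k\mid\mathcal G_k)$. We claim that

$$\mathbb E[\Phi_{k+1}\mid\mathcal G_k]\le\Phi_k-b'\alpha_kR_k.\tag{11}$$

There are three cases, each of them $\mathcal G_k$-measurable.

**Case 1: the radius test fails.** Then $\alpha_k=0$, and (10) gives (11).

**Case 2: the radius test holds and $D_k\le-(1-\sigma)\eta R_k$.** Then $D_k+bR_k\le-b'R_k$, and (10) again gives (11).

**Case 3: the radius test holds and $D_k>-(1-\sigma)\eta R_k$.** On $\mathcal B_k$, (9) gives $|E_k|\le\sigma\eta R_k$, so the step is unsuccessful. Thus $\alpha_k\le1-p_f$. On $\mathcal S_k$ we have $D_k\le|E_k|-\eta R_k$. By (4), $\mathbb E[E_k^2\mid\mathcal G_k]\le4\bar\epsilon_k^2$, so $\mathbb E[|E_k|\mathbf 1_{\mathcal S_k}\mid\mathcal G_k]\le2\bar\epsilon_k\sqrt{\alpha_k}$. Therefore

$$\mathbb E[\Phi_{k+1}\mid\mathcal G_k]-\Phi_k\le\Big(2\sqrt{1-p_f}-\frac{bp_f}\gamma\Big)\bar\epsilon_k-(\eta-b)\alpha_kR_k\le-b'\alpha_kR_k.$$

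Taking expectations in (11) and summing bounds the series by $\Phi_0/b'$. ∎

The rest of the argument follows the pattern of [1, 2, 5].

**Lemma 9.** *Under Assumptions 1 and 2 there is a constant $\zeta$ with the following property. If $\|\nabla\mathcal L_k\|\ge\zeta\Delta_k$ and $\mathcal A_k\cap\mathcal B_k$ occurs, then the step is successful and $R_k\ge\frac14\kappa_{fcd}\|\nabla\mathcal L_k\|\Delta_k$.*

**Proof.** Let $C=2\kappa_f+\kappa_g+\frac12(L_{\nabla f}+\kappa_B+\hat\mu L_G)$ and

$$\zeta=2\max\Big\{1,\ \kappa_g,\ \kappa_B,\ \sqrt{\kappa_{2,G}},\ \frac{2C}{\kappa_{fcd}(1-\eta)}\Big\}.$$

On $\mathcal A_k$,

$$\|\bar\nabla\mathcal L_k\|\ge\|\nabla\mathcal L_k\|-\kappa_g\Delta_k\ge\tfrac12\|\nabla\mathcal L_k\|\ge M_k\Delta_k.$$

So the radius test holds, and (8) gives $R_k\ge\frac14\kappa_{fcd}\|\nabla\mathcal L_k\|\Delta_k\ge C\Delta_k^2/(1-\eta)$. On $\mathcal A_k\cap\mathcal B_k$, Taylor's theorem for $f$ and $c$ gives $D_k+E_k\le-R_k+C\Delta_k^2\le-\eta R_k$. ∎

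### A.2. Proof of Theorem 3

By Lemma 8 and (9), $\sum_k\Delta_k^2\mathbf 1_{\mathcal S_k}<\infty$ almost surely. A success multiplies the radius by at most $\gamma$, and every other iteration divides it by $\gamma$. Hence $\Delta_k\to0$ almost surely.

Let $W_n=\sum_{k<n}(2\cdot\mathbf 1_{\mathcal A_k\cap\mathcal B_k}-1)$. This is a submartingale, because $p_gp_f\ge1/2$. A submartingale with bounded increments converges almost surely on the event that it is bounded above. Here the increments are $\pm1$, so $\sup_nW_n=\infty$ almost surely.

Suppose that $\liminf_k\|\nabla\mathcal L_k\|>0$ on a path with $\Delta_k\to0$. For all large $k$, Lemma 9 applies and $\gamma\Delta_k\le\Delta_{\max}$, so

$$\log_\gamma\Delta_{k+1}-\log_\gamma\Delta_k\ge W_{k+1}-W_k.$$

This forces $W_n\to-\infty$. We conclude that $\liminf_k\|\nabla\mathcal L_k\|=0$ almost surely.

Now fix $\varepsilon>0$, and let $I_k$ be the indicator of $\{\|\nabla\mathcal L_k\|\ge\varepsilon,\ \Delta_k\le\varepsilon/\zeta\}$. By Lemma 9, $\mathbb E[R_k\mathbf 1_{\mathcal S_k}]\ge\frac18\kappa_{fcd}\,\varepsilon\,\mathbb E[I_k\Delta_k]$. Lemma 8 and $\Delta_k\to0$ then imply

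$$\sum_{k:\ \|\nabla\mathcal L_k\|\ge\varepsilon}\Delta_k<\infty\quad\text{almost surely}.\tag{12}$$

Assumption 1 provides a constant $L$ with $\|\nabla\mathcal L_{k+1}-\nabla\mathcal L_k\|\le L\Delta_k$. For the projections, this follows by applying $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$ to $G_kG_k^T$ and $G_{k+1}G_{k+1}^T$.

If $\|\nabla\mathcal L_i\|\ge2\varepsilon$, let $n>i$ be the first later index with $\|\nabla\mathcal L_n\|<\varepsilon$. Then $\varepsilon\le L\sum_{k=i}^{n-1}\Delta_k$, and this sum is at most the tail of (12) from index $i$. So there are only finitely many such $i$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ finishes the proof. ∎

## Appendix B. Behavior at and below the Threshold

Throughout, $f$ depends only on $y$, and $\bar g_k$ and $B_k$ have zero entries in the $z$ coordinate. The iterates remain in the plane $z=0$, and we omit that coordinate. We have $\|G_k\|=1$, $\|\nabla\mathcal L_k\|=\|\nabla f_k\|$ and $D_k=f_k^+-f_k$. Exact subproblem solutions satisfy (3) by the Cauchy decrease bound [9, Lemma 4.3], so the merit parameter stays constant.

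### B.1. The ladder rule

Put

$$q=1-p_*,\qquad h=\frac2{\sqrt q}-\eta>1,\qquad\lambda=\frac{\gamma q}{1-q}.$$

The identity $2\gamma\sqrt q=\eta(1-q)$ gives

$$\gamma\lambda=\frac{\eta^2(1-q)}4<1,\qquad\frac{h\lambda}{1-\lambda}=\frac{2\gamma\sqrt q-\eta\gamma q}{1-q-\gamma q}=\eta.$$

Since $\gamma\lambda<1$, we can fix an integer $J\ge1$ such that $\tau:=\kappa_f\gamma^{-J}<\eta/2$ and $\lambda^J\le\tau/2$. Set $b_0=\eta-\tau$ and $h_0=(1-\tau/2)h$. Then

$$h_0\sum_{j=1}^J\lambda^j=(1-\tau/2)\,\eta\,(1-\lambda^J)\ge\eta(1-\tau)>b_0.\tag{13}$$

We call $r=\bar\epsilon_k/\Delta_k$ the *scale*, and say that the method is at *level* $j$ if $\Delta_k=r\gamma^{j-J}$. At level $j$ we have $\bar\epsilon_k=\gamma^je_r$, where $e_r=r^2\gamma^{-J}$. Suppose that $\gamma r\le\Delta_{\max}$. The *ladder rule* uses the estimates

$$\bar f_k=f_k+a_k\bar\epsilon_k,\qquad\bar f_k^+=f_k^+-a_k\bar\epsilon_k,$$

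so that $E_k=-2a_k\bar\epsilon_k$. Trial steps and errors are as follows, with an independent coin for each random choice.

| Level | Requirement on the trial step | Value of $a_k$ |
|---|---|---|
| $0$ | $-b_0\bar\epsilon_k\le D_k\le2\tau\bar\epsilon_k-\eta R_k$ | $\tau$ |
| $1,\dots,J$ | $h_0\bar\epsilon_k\le D_k\le2\bar\epsilon_k/\sqrt q-\eta R_k$ | $1/\sqrt q$ with probability $q$, otherwise $0$ |
| $J+1$ | $D_k>0$ | $0$ |

At levels $0,\dots,J$, the step must also pass the radius test and satisfy $R_k\ge\bar\epsilon_k$. We will produce such steps separately in each example.

These estimates satisfy (4) for every $p_f\le p_*$. Indeed, $\mathbb E[a_k^2\mid\mathcal G_k]\le1$ at all levels. At level $0$ the errors have size $\tau\bar\epsilon_k=\kappa_f\Delta_k^2$, and at the other levels they vanish with probability at least $p_*$.

**Lemma 10.** *There is $\omega>0$, independent of $r$, with the following property. Suppose that the ladder rule starts from level $0$ at a finite stopping time $K$, and is followed until a stopping time $T\le\infty$. Then $f_k\to\infty$ almost surely on $\{T=\infty\}$, and for all $t>0$,*

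$$\mathbb P\big(f_k\le f_K-te_r\text{ for some }k\in[K,T]\ \big|\ \mathcal F_K\big)\le\exp(-\omega(t-1)).$$

**Proof.** By (5), the step at level $0$ succeeds and the step at level $J+1$ fails. At levels $1,\dots,J$, the step succeeds exactly when $a_k>0$. Every success is reliable, and the cap $\Delta_{\max}$ never shortens the radius, so the scale is preserved.

The level is therefore a Markov chain on $\{0,\dots,J+1\}$. It is reflected at both ends, and from the other states it moves up with probability $q$ and down otherwise. Extend this chain past $T$ with further independent coins.

In one excursion from level $0$, let $N_j$ count the transitions $j\to j+1$, so that $N_0=1$. For $1\le j\le J$, the number of transitions $j\to j-1$ equals $N_{j-1}$. Hence $\mathbb EN_j$ and $\mathbb EN_{j-1}$ are respectively $q$ and $1-q$ times the expected number of visits to $j$, which is finite. It follows that $\mathbb EN_j=(q/(1-q))^j$.

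Over an excursion completed by time $T$, the objective changes by at least $e_rX$, where

$$X=-b_0+h_0\sum_{j=1}^J\gamma^jN_j.$$

We have $X\ge-1$, and $0<\mathbb EX<\infty$ by (13). Successive excursions give independent copies of $X$; denote their partial sums by $Z_n$. Only the first step of an excursion can lower $f$. So throughout excursion $n+1$, up to time $T$,

$$f_k-f_K\ge e_r(Z_n-1).$$

The strong law of large numbers gives the first claim.

The function $\omega\mapsto\mathbb E\exp(-\omega X)$ has right derivative $-\mathbb EX<0$ at zero, so its value is at most $1$ for some $\omega>0$. Then $\exp(-\omega Z_n)$ is a nonnegative supermartingale starting at $1$. Its maximal inequality gives the second claim. ∎

### B.2. Proof of Theorem 4

Let $r=\Delta_{\max}/\gamma$. Let $\chi$ be a smooth nondecreasing function that is constant on $(-\infty,-1]$ and satisfies $\chi(t)=t$ for $t\ge0$. For $s,\ell>0$ to be chosen, define the tilted staircase

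$$f(y)=\chi(U(y)),\qquad U(y)=s\Big(\frac{y_1}\ell-\frac1{2\pi}\sin\frac{2\pi y_1}\ell\Big)-ry_2.$$

This function is bounded below, and its derivatives of each positive order are bounded. Wherever $y_1\in\ell\mathbb Z$ and $U(y)>0$, we have $\nabla f=(0,-r)$ and $\nabla^2f=0$.

Take $s$ small enough that there are positive integers $n_0,\dots,n_{J+1}$ with

$$\frac{n_0s}{e_r}-1\in(-b_0,\,2\tau-\eta),\qquad\frac{n_js}{\gamma^je_r}-1\in(h_0,h)\quad(1\le j\le J+1).\tag{14}$$

At level $j$, with radius $\Delta=r\gamma^{j-J}$, define $\theta$ by $\sin\theta=n_j\ell/\Delta$. For small $\ell$ we have $\theta\in(0,\pi/4)$. Use the exact gradient and

$$B_k=-\beta\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\beta=\frac{r\sin\theta}{\Delta\cos2\theta}.$$

Let $d=\Delta(\sin\theta,\cos\theta)$ and $\nu=r\cos\theta/(\Delta\cos2\theta)>\beta$. Then

$$(B_k+\nu I)d=(0,r)=-\nabla f_k,\qquad B_k+\nu I\succ0,\qquad\|d\|=\Delta.$$

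These conditions make $d$ the global solution of the subproblem [9, Theorem 4.1]. Comparing it with the feasible step $(0,\Delta)$ shows that $R_k\ge r\Delta=\bar\epsilon_k$. The first coordinate of $d$ is $n_j\ell$, so the trial point again has $y_1\in\ell\mathbb Z$. As long as $U>0$ at both points,

$$D_k=n_js-r\Delta\cos\theta.$$

As $\ell\to0$, we have $\beta\to0$, $R_k\to\bar\epsilon_k$ and $D_k\to n_js-\bar\epsilon_k$. The intervals in (14) are open, and there are finitely many levels. So for small $\ell$, all inequalities in the table hold and $\|B_k\|\le\delta$. The radius test holds at levels $j\le J$, because there $M_k=1$ and $\Delta_k\le r$.

Choose $t$ with $\exp(-\omega(t-1))\le\delta$. Start at level $0$, from the point with $y_1=0$ and $f_0=(t+1)e_r$. Follow the ladder rule until the first time $T$ at which $f_k\le e_r$. Afterwards use exact estimates and $B_k=0$. Before $T$, every trial point has $U>0$, since no trial step lowers $U$ by more than $e_r$.

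By Lemma 10, $\mathbb P(T=\infty)\ge1-\delta$. On that event $\|\nabla f_k\|=r$ for all $k$, and $f_k\to\infty$ almost surely.

For the unbiased version, take instead $q=\eta^2/(2\gamma^2)$ and $h=2\gamma/\eta-\eta$, keeping $\lambda=\gamma q/(1-q)$. Then $\lambda<1$ and

$$\frac{h\lambda}{1-\lambda}=\eta\,\frac{1-\gamma q}{1-q-\gamma q}>\eta.$$

So there are $J\ge1$, $h_0\in(0,h)$ and $b_0\in(\eta,1)$ with $h_0\sum_{j=1}^J\lambda^j>b_0$. In the table and in (14), replace $\tau$ by $0$ and $1/\sqrt q$ by $\gamma/\eta$. At levels $1,\dots,J$, let $a_k$ take each of the values $\pm\gamma/\eta$ with probability $q$, and the value $0$ otherwise.

At those levels $a_k$ has mean zero and second moment one, and it is nonzero with probability $\eta^2/\gamma^2$. The step still succeeds exactly when $a_k>0$. The proof of Lemma 10 and the construction above therefore apply unchanged. ∎

### B.3. Proof of Theorem 5

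The ladder rule will hold the method at one scale for so long that a very unlikely run of false acceptances eventually carries it away from the solution.

Write $\rho=\|y\|$, $g=\|\nabla f(y)\|=\rho^3$ and $\hat y=y/\rho$. Since $B_k=0$, an estimate $\bar g\ne0$ produces the step $-\Delta\bar g/\|\bar g\|$, with $R=\|\bar g\|\Delta$. The radius test reads $\|\bar g\|\ge\eta\Delta$. By convexity, the outward step $\Delta\hat y$ has $D\ge g\Delta$.

Call a step *short* if $\Delta\le g/\eta$. Fix $\rho_0\in(0,1)$ so small that every short step from a point with $0<\rho\le\rho_0$ has these properties:

- **(S1)** It multiplies $g$ by a factor in $[\gamma^{-1/3},\gamma^{1/3}]$.
- **(S2)** If it is the inward step $-\Delta\hat y$, then $D\le-\eta g\Delta$.
- **(S3)** Its radius satisfies $\gamma\Delta\le\Delta_{\max}$.

This is possible because $\Delta/\rho\le\rho_0^2/\eta$, and because the inward step has

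$$D\le-g\Delta+\tfrac32\rho^2\Delta^2\le-g\Delta\big(1-3\rho_0^2/(2\eta)\big).$$

Set $H=\max\{h,\gamma\}$ and $\kappa_*=(4\gamma^2H+2)\gamma^J$. Choose $\Delta_*>0$ with

$$\gamma^2\Delta_*\le\min\{\Delta_{\max},\ (\gamma-1)\rho_0/2,\ 1/2\},\qquad4\gamma^2\Delta_*^2\le(\gamma-1)^3.$$

Then choose $r_0>0$ with $\gamma^3r_0<\Delta_*$ and $\gamma^2Hr_0\le(\rho_0/2)^3$.

The run is divided into rounds. Each round starts at an integer level, with a scale $r\le r_0$ such that

$$\gamma Hr<g\le\gamma^2Hr,\qquad\gamma^{-J}r\le\Delta\le\gamma^3r.\tag{15}$$

Choose the initial data accordingly, with $r=r_0$. A round has up to four phases.

**Phase 1: attempted escape.** Use $\bar g=-\max\{r,\Delta\}\hat y$, which gives the outward step. Let $\bar f_k=f_k$. Let $\bar f_k^+=f_k^+-1$ with probability $\min\{q,\bar\epsilon_k^2\}$, and $\bar f_k^+=f_k^+$ otherwise. These estimates satisfy (4). The phase ends at the first rejection, or at the first accepted step with $\Delta\ge\Delta_*$. We call the second outcome an *escape*.

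All radii used are below $\gamma\Delta_*$. At an iteration with radius $\Delta$, the earlier steps of the phase have total length below $\Delta/(\gamma-1)$. So every trial point has norm at most

$$\rho_0/2+\gamma^2\Delta_*/(\gamma-1)\le\rho_0.$$

Consequently $0<D\le1/4$ and $\bar\epsilon\le R\le1/4$. The step is thus accepted exactly when the error occurs, and it is then reliable. The cap does not shorten the radius, so the scale is preserved.

The gradient estimate is accurate. Indeed, $r\le\gamma^J\Delta$ and

$$g\le4\gamma^2Hr+4\Delta^3/(\gamma-1)^3\le4\gamma^2Hr+\Delta,$$

so $\|\bar g-\nabla f\|\le g+\|\bar g\|\le\kappa_*\Delta$.

An escape needs at most $2+\log_\gamma(\gamma^J\Delta_*/r)$ consecutive errors, each of probability at least $\min\{q,\gamma^{-2J}r^4\}$. Since $r\le r_0<1/2$, its conditional probability given the past is at least

$$\psi_1(r)=\exp\big(-C_1\log^2(1/r)\big),$$

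with $C_1$ independent of $r$. Immediately after an escape, $g\ge\Delta_*^3$.

**Phase 2: return.** Use exact gradients and values until $g\le\gamma Hr$. By the radius test and (S2), a step succeeds exactly when it is short. It is then reliable, because $g\ge r$. Together with (S3), this preserves the scale.

The phase starts with $\Delta\ge\gamma^{-J-1}r$. This bound persists, since a rejection requires $\Delta>g/\eta>\gamma r$. Each success therefore lowers $f$ by at least $\eta\gamma^{-J-1}r^2$, and each run of rejections is finite. So the descent ends after finitely many steps. Its last step is a success, which leaves the level nonnegative and, by (S1),

$$\gamma^{2/3}Hr\le g\le\gamma Hr.\tag{16}$$

Now use $\bar g=-r\hat y$ with exact values until the level is $0$. These steps are outward and are rejected.

For the rest of the round, including these rejections, every iteration has $\|\bar g\|\le r$, $g\le\gamma Hr$ and $\Delta\ge\gamma^{-J}r$. Hence $\|\bar g-\nabla f\|\le\kappa_*\Delta$.

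**Phase 3: ladder.** Follow the ladder rule while $Hr\le g\le\gamma Hr$. All steps are short, because $\Delta\le\gamma r\le g$. The inward step has $D\le-\eta\bar\epsilon$, and the outward step has $D\ge h\bar\epsilon$. Rotating counterclockwise from $\hat y$ to $-\hat y$, we find a unique unit vector $v$ such that the step $\Delta v$ has

$$D=(2\tau-\eta)\bar\epsilon\ \text{ at level }0,\qquad D=h\bar\epsilon\ \text{ at the other levels}.$$

Take $\bar g=-rv$. Then $R=\bar\epsilon$, the radius test holds at levels $j\le J$, and all requirements of the rule are met.

By Lemma 10, this phase ends almost surely. If it ends with $g>\gamma Hr$, then (15) holds by (S1), and the next round starts with the same scale.

Otherwise it ends with $g<Hr$, an outcome we call a *fall*. Since $f=g^{4/3}/4$, (16) shows that a fall requires $f$ to drop by at least $\frac14(\gamma^{8/9}-1)(Hr)^{4/3}$. Recall that $e_r=r^2\gamma^{-J}$. By Lemma 10, the conditional probability of a fall is at most

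$$\psi_2(r)=\exp\big(\omega-C_2r^{-2/3}\big),$$

with $C_2>0$ independent of $r$.

**Phase 4: rescaling, only after a fall.** Only the step from level $0$ lowers $f$ in Phase 3. So the level is now $1$, with $\Delta=\gamma^{1-J}r\le r$ and $\gamma^{-1/3}Hr\le g<Hr$. Perform one iteration with $\bar g=\eta r\hat y$ and exact values. The step is short and inward, and it passes the radius test. It succeeds by (S2), but it is unreliable, since $R=\eta\bar\epsilon$.

The new scale is $r'=r/\gamma^2$, and the new radius is $\gamma^{4-J}r'$. By (S1), the new gradient norm lies in $[\gamma^{4/3}Hr',\gamma^2Hr')$. So (15) holds with $r'$, and the next round starts.

This defines admissible estimates for the whole run, with $\mathcal A_k$ always holding. All iterates satisfy $0<\rho\le\rho_0$, so Assumption 1 holds on the open ball of radius $1+\Delta_{\max}$. Almost surely, every round is finite.

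Let $r_i$ be the scale at the start of round $i$. We use Lévy's extension of the Borel–Cantelli lemma [3]: almost surely, an adapted sequence of events occurs infinitely often if and only if the sum of its conditional probabilities given the past diverges.

Consider the event that there are finitely many escapes. Almost surely on this event, $\sum_i\psi_1(r_i)<\infty$. The ratio $\psi_2/\psi_1$ is bounded on $(0,r_0]$, so $\sum_i\psi_2(r_i)<\infty$ as well, and there are finitely many falls. But then $r_i$ is eventually constant, which makes $\sum_i\psi_1(r_i)$ diverge. The event therefore has probability zero, and

$$\limsup_{k\to\infty}\|\nabla\mathcal L_k\|\ge\Delta_*^3\quad\text{almost surely}.\qquad∎$$

### B.4. Proof of Proposition 6

Take $f(y)=\chi(1-y_2)$ with $\chi$ as in Appendix B.2, and start at the origin with $\bar\epsilon_0=\Delta_0$. Let $\bar g_k=\nabla f_k$ with probability $p_g$, and $\bar g_k=-\nabla f_k$ otherwise. Let $\bar f_k=f_k$. Independently, let $\bar f_k^+=f_k^+$ with probability $p_f$, and $\bar f_k^+=f_k^++\bar\epsilon_k$ otherwise. These estimates are admissible.

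As long as $\sum_{i\le k}\Delta_i<\min\{1,\Delta_{\max}/\gamma\}$, the iterates and trial points lie where $f$ is affine. By induction, $R_k=\Delta_k=\bar\epsilon_k$, and a step succeeds exactly when both estimates are exact. Hence $\Delta_k=\Delta_0\gamma^{V_k}$, where $V_k$ is the $\pm1$ random walk determined by the coins, which moves up with probability $p_gp_f<1/2$.

By the strong law of large numbers, $\sum_k\gamma^{V_k}<\infty$ almost surely. For small enough $\Delta_0$, the bound on $\sum_{i\le k}\Delta_i$ therefore holds for all $k$ with probability at least $1-\delta$. On that event, $\|\nabla\mathcal L_k\|=1$ for all $k$. ∎
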